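\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}

\title{A short convergence proof for the explicit golden ratio\\
algorithm for equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper a short proof is given of the theorem of Hieu, Strodiot and Muu
that their explicit golden ratio algorithm solves pseudomonotone equilibrium
problems of Lipschitz type. One difference of squares leads to a descent
inequality for an energy that does not involve the stepsizes. From this
inequality we first obtain the convergence of the iterates, for the whole
original range of parameters. We then obtain the $R$-linear rate under strong
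pseudomonotonicity by a one-step contraction, which replaces the second-order
recurrence of the original proof.
\end{abstract}

\section{Introduction}\label{intro}

This paper deals with the convergence analysis of a proximal method for the
equilibrium problem (EP) of Fan, Muu, Oettli and Blum \cite{BO,Fan,MO}, a model
that contains convex minimization, variational inequalities and Nash equilibria.
A classical method for this problem is the extragradient method \cite{FA,QMN},
which needs two strongly convex programs per iteration.

For variational inequalities, Malitsky \cite{M} showed that one proximal step is
enough if it is taken from a running average of the iterates, with weights given
by the golden ratio. Vinh \cite{V} carried this method over to problem (EP), and
Hieu \cite{H} studied its rate. Hieu, Strodiot and Muu \cite{HSM} then added an
explicit stepsize rule that needs neither the Lipschitz-type constants nor a
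linesearch. Their main theorem states that the resulting algorithm converges for
pseudomonotone bifunctions, and a second theorem gives an $R$-linear rate for
strongly pseudomonotone ones. Later work treats nonmonotone stepsizes \cite{YLY}
and, for variational inequalities, Bregman distances \cite{TU} and averaging
parameters larger than the golden ratio \cite{ABM,CLY,STV}.

In this paper we give a simpler, self-contained proof of both theorems of
\cite{HSM}. The earlier proofs known to us first estimate the distance from the
proximal iterate to a solution, and then eliminate that distance in favor of the
averaged iterates. We work with the averaged iterates from the start. We also
keep two nonnegative terms that together control the whole energy once the
bifunction is strongly pseudomonotone, so that the rate needs no separate
analysis. The energy itself and the two test points in the proximal inequality
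are not new: they come from Malitsky's fixed-stepsize proof \cite[Theorem 1]{M}.

Sect.~\ref{pre} recalls the definitions and proves the one lemma that we need.
Sect.~\ref{main} states the algorithm and proves the two theorems.
Sect.~\ref{comp} compares the argument with the earlier ones.

\section{Preliminaries}\label{pre}

Throughout, $C\subset\R^m$ is nonempty, closed and convex, and
$f:C\times C\to\R$ vanishes on the diagonal. We write $EP(f,C)$ for the solution
set of the problem
\begin{equation}
\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C.
\tag{EP}
\end{equation}
The bifunction $f$ is called

\smallskip
(a) \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$;

\smallskip
(b) \emph{strongly pseudomonotone} with modulus $\gamma>0$ if $f(x,y)\ge0$
implies $f(y,x)\le-\gamma\|x-y\|^2$ for $x,y\in C$;

\smallskip
(c) of \emph{Lipschitz type} if, for some $c_1,c_2>0$ and all $x,y,z\in C$,
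\[
f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2 .
\]
For a convex lower semicontinuous function $g:C\to\R$, a number $\lambda>0$ and
a point $z\in\R^m$, we denote by $\prox_{\lambda g}(z)$ the unique minimizer of
$\lambda g+\frac12\|\cdot-z\|^2$ over $C$. It satisfies the following standard
inequality.

\begin{lemma}\label{lem}
If $p=\prox_{\lambda g}(z)$, then
$\langle p-z,p-y\rangle\le\lambda\,(g(y)-g(p))$ for all $y\in C$.
\end{lemma}

\begin{proof}
Compare $p$ with $p+t(y-p)\in C$, where $0<t\le1$. By the convexity of $g$,
\[
0\le t\lambda\,(g(y)-g(p))+t\langle p-z,y-p\rangle+\tfrac{t^2}{2}\|y-p\|^2 .
\]
Divide by $t$ and let $t\to0$.
\end{proof}

\section{Explicit Golden Ratio Algorithm}\label{main}

In this section we state the explicit golden ratio algorithm (EGRA) of
\cite{HSM} and analyze it. Let $\varphi=\frac12(1+\sqrt5)$, so that
$\varphi(\varphi-1)=1$ and $1+\varphi=\varphi^2$. For the sequences below we use
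the abbreviations
\[
u_n=x_n-\bar x_n,\qquad d_n=x_n-x_{n-1},\qquad
\Delta_n=f(x_{n-1},x_{n+1})-f(x_{n-1},x_n)-f(x_n,x_{n+1}).
\]

\noindent\rule{\textwidth}{0.4pt}
\begin{algorithm}[EGRA, \cite{HSM}]\label{alg}\mbox{}\\
\textbf{Initialization:} Take $\bar x_{-1}\in\R^m$, $x_{-1},x_0\in C$,
$\lambda_0>0$ and $0<\mu<\varphi/2$.\\
\textbf{Iterative Steps:} For $n=0,1,2,\dots$, compute
\begin{gather*}
\bar x_n=\frac{(\varphi-1)x_n+\bar x_{n-1}}{\varphi},\qquad
x_{n+1}=\prox_{\lambda_nf(x_n,\cdot)}(\bar x_n),\\
\lambda_{n+1}=
\begin{cases}
\min\Big\{\lambda_n,\ \dfrac{\mu(\|d_n\|^2+\|d_{n+1}\|^2)}{2\Delta_n}\Big\}
 &\text{if }\Delta_n>0,\\[2mm]
\lambda_n&\text{otherwise.}
\end{cases}
\end{gather*}
\end{algorithm}
\noindent\rule{\textwidth}{0.4pt}

\begin{remark}
In our notation, the definition of $\bar x_{n+1}$ reads
\begin{equation}\label{avg}
\varphi u_{n+1}=x_{n+1}-\bar x_n=u_n+d_{n+1}.
\end{equation}
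\end{remark}

\subsection{The convergence of EGRA}

We work under the following assumptions:

\smallskip
(A1) $f$ is pseudomonotone;

(A2) $f$ is of Lipschitz type;

(A3) for every $y\in C$, the function $f(\cdot,y)$ is upper semicontinuous;

(A4) for every $x\in C$, the function $f(x,\cdot)$ is convex and lower
semicontinuous.

\begin{remark}
In \cite{HSM}, (A4) asks for subdifferentiability on $C$, which implies lower
semicontinuity. The existence of a solution is assumed there tacitly. It cannot
be omitted, as $f(x,y)=y-x$ on $C=\R$ shows.
\end{remark}

\begin{remark}
By (A2), $\Delta_n\le c\,(\|d_n\|^2+\|d_{n+1}\|^2)$ with $c=\max\{c_1,c_2\}$, so
the quotient in the stepsize rule is at least $\mu/(2c)$. Thus, as observed in
\cite{HSM}, the nonincreasing sequence $\{\lambda_n\}$ never falls below
$\min\{\lambda_0,\mu/(2c)\}$. Together with the rule itself, this gives
\begin{equation}\label{step}
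\lambda_n\to\lambda>0,\qquad
2\lambda_{n+1}\Delta_n\le\mu\,(\|d_n\|^2+\|d_{n+1}\|^2).
\end{equation}
\end{remark}

We now prove the main theorem of \cite{HSM}.

\begin{theorem}\label{th1}
If {\rm(A1)--(A4)} hold and $EP(f,C)\ne\emptyset$, then the iterates $x_n$ of
Algorithm~\ref{alg} converge to a point of $EP(f,C)$.
\end{theorem}

\begin{proof}
Let $y\in C$ and $n\ge1$. We have $\bar x_{n+1}=x_{n+1}-u_{n+1}$ and
$\bar x_n=x_{n+1}-\varphi u_{n+1}$. Factoring a difference of squares and using
\eqref{avg}, we get
\begin{equation}\label{id}
\begin{aligned}
\varphi\|\bar x_{n+1}-y\|^2-\varphi\|\bar x_n-y\|^2
&=\langle u_{n+1},\,2(x_{n+1}-y)-\varphi^2u_{n+1}\rangle\\
&=2\langle u_{n+1},x_{n+1}-y\rangle-\|u_n+d_{n+1}\|^2 .
\end{aligned}
\end{equation}
Lemma~\ref{lem} bounds both the inner product and the cross term of the square.
Indeed, at step $n$ with test point $y$, and at step $n-1$ with test point
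$x_{n+1}$, it says that
\begin{align*}
\varphi\langle u_{n+1},x_{n+1}-y\rangle
 &\le\lambda_n\big(f(x_n,y)-f(x_n,x_{n+1})\big),\\
-\varphi\langle u_n,d_{n+1}\rangle
 &\le\lambda_{n-1}\big(f(x_{n-1},x_{n+1})-f(x_{n-1},x_n)\big).
\end{align*}
Multiplying the last square in \eqref{id} by $r_n=\lambda_n/\lambda_{n-1}\le1$
can only increase the right-hand side. Hence
\begin{equation}\label{one}
\varphi\|\bar x_{n+1}-y\|^2-\varphi\|\bar x_n-y\|^2
\le\frac{2\lambda_n}{\varphi}\big(f(x_n,y)+\Delta_n\big)
-r_n\big(\|u_n\|^2+\|d_{n+1}\|^2\big).
\end{equation}
Fix $0<\varepsilon<\frac12-\frac{\mu}{\varphi}$. By \eqref{step}, there is
$n_0\ge1$ such that, for $n\ge n_0$,
\[
r_n\ge1-\varepsilon>\varepsilon,\qquad
\frac{2\lambda_n}{\varphi}\Delta_n
\le\big(\tfrac12-\varepsilon\big)\big(\|d_n\|^2+\|d_{n+1}\|^2\big).
\]
Insert these bounds in \eqref{one} and put
$E_n(y)=\varphi\|\bar x_n-y\|^2+\frac12\|d_n\|^2$. This yields
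\begin{equation}\label{key}
E_{n+1}(y)+\varepsilon\big(\|u_n\|^2+\|d_n\|^2\big)
\le E_n(y)+\frac{2\lambda_n}{\varphi}f(x_n,y),
\qquad\forall y\in C,\ \forall n\ge n_0 .
\end{equation}

If $x^*$ is a solution, then $f(x_n,x^*)\le0$ by (A1). So \eqref{key} shows that
$\{E_n(x^*)\}_{n\ge n_0}$ is nonincreasing and that $u_n\to0$ and $d_n\to0$. In
particular $\{x_n\}$ is bounded, and some subsequence $\{x_{n_k}\}$ converges to
a point $p\in C$. For every $y\in C$, relation \eqref{id} now gives
$E_{n+1}(y)-E_n(y)\to0$. Therefore, by (A3), \eqref{key} and $\lambda>0$,
\[
f(p,y)\ge\limsup_{k\to\infty}f(x_{n_k},y)\ge0 .
\]
Thus $p$ is a solution, and $\{E_n(p)\}_{n\ge n_0}$ is nonincreasing. Since
$E_{n_k}(p)\to0$, we conclude that $E_n(p)\to0$, and so
$x_n=\bar x_n+u_n\to p$.
\end{proof}

\begin{remark}
The Hilbert space version mentioned in \cite{HSM} also follows. Suppose that each
$f(\cdot,y)$ is sequentially weakly upper semicontinuous. The proof above shows
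that $\|x_n-x^*\|$ converges for every $x^*\in EP(f,C)$, and that every weak
sequential cluster point of $\{x_n\}$ lies in $EP(f,C)$. Opial's lemma \cite{O}
states that a sequence having these two properties with respect to a nonempty set
converges weakly to a point of that set.
\end{remark}

\subsection{The convergence rate of EGRA}

We turn to the second theorem of \cite{HSM}. Recall that $x_n\to x^\dagger$
\emph{$R$-linearly} means that $\limsup_n\|x_n-x^\dagger\|^{1/n}<1$. The
additional regularity assumptions of \cite[Sect.~3.2]{HSM} serve only to ensure
that a solution exists, so we assume this directly.

\begin{theorem}\label{th2}
Let $f$ be strongly pseudomonotone with modulus $\gamma$, let {\rm(A2)} and
{\rm(A4)} hold, and let $x^\dagger\in EP(f,C)$. Then the iterates $x_n$ of
Algorithm~\ref{alg} converge $R$-linearly to $x^\dagger$, which is therefore the
only solution.
\end{theorem}

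\begin{proof}
Relation \eqref{key} was derived from (A2) and (A4) alone. Write
$E_n=E_n(x^\dagger)$. Since $\bar x_n=x_n-u_n$, we have
$E_n\le2\varphi\,(\|x_n-x^\dagger\|^2+\|u_n\|^2+\|d_n\|^2)$. Moreover,
$f(x_n,x^\dagger)\le-\gamma\|x_n-x^\dagger\|^2$ and $\lambda_n\ge\lambda$. With
$\delta=\min\{\varepsilon,2\lambda\gamma/\varphi\}$, relation \eqref{key} gives
\[
E_n-E_{n+1}\ge\delta\big(\|x_n-x^\dagger\|^2+\|u_n\|^2+\|d_n\|^2\big)
\ge\frac{\delta}{2\varphi}\,E_n,\qquad\forall n\ge n_0 .
\]
Hence $\delta\|x_n-x^\dagger\|^2\le E_n\le
\big(1-\frac{\delta}{2\varphi}\big)^{n-n_0}E_{n_0}$ for all $n\ge n_0$.
\end{proof}

\section{Comparison with earlier proofs}\label{comp}

Since the algorithm is unchanged, we refer to \cite{HSM} for numerical
experiments and compare the proofs instead. Like its predecessors, ours is an
energy argument. It differs from them in four places.

\emph{The descent inequality.} In \cite{HSM,M,V}, the two proximal inequalities
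are converted into six squared distances. One of them, $\|x_{n+1}-y\|^2$, is then
eliminated by a lemma on the norm of an affine combination, and the three
resulting multiples of $\|x_{n+1}-\bar x_n\|^2$ are collected. The recent
analyses \cite{CLY,STV,TU} make the same elimination. The closest formula to
\eqref{id} is \cite[(2.9)]{STV}, which is equivalent to it for the golden ratio
but is obtained by that route. Here the distance $\|x_{n+1}-y\|$ never appears,
the proximal inequalities are used as they stand, and the lemma is not needed.

\emph{The stepsizes.} The energy of \cite{HSM} contains the ratio
$\lambda_n/\lambda_{n+1}$, and its decrease requires a comparison of four
consecutive stepsizes. Here the fixed-stepsize energy of \cite{M} is enough,
because the margin in $\mu<\varphi/2$ absorbs the variation of the steps. The
same margin supplies the term $\varepsilon\|d_n\|^2$ in \eqref{key}.

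\emph{The passage to the limit.} Both $u_n\to0$ and $d_n\to0$ are read directly
from \eqref{key}, in place of four successive limits in \cite{HSM}. The
comparison of two cluster points made in \cite{HSM,M} is avoided by evaluating
the energy at one cluster point. This last device is standard, and is used for
golden ratio methods in \cite{CLY,TU}.

\emph{The rate.} The proof in \cite{HSM} discards the term $\|u_n\|^2$. It then
applies the affine combination lemma again, arrives at a second-order recurrence
with two auxiliary parameters, solves the characteristic equation, and bounds a
root by differentiation. All of these steps disappear once $\|u_n\|^2$ and
$\|d_n\|^2$ are kept. The principle that the decrease should dominate the energy
is a familiar one, and Malitsky \cite[Sect.~2.3]{M} applies it to variational
inequalities with an error bound.

\section{Conclusions}

The paper has derived the convergence and the $R$-linear rate of the explicit
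golden ratio algorithm from the single inequality \eqref{key}, for every
$\lambda_0>0$ and every $\mu\in(0,\varphi/2)$. The golden ratio enters only
through the identity \eqref{id}, which concerns the averaging step alone and
involves neither the bifunction nor the stepsizes.

\end{document}
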